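# Selecting more correlated covariates than measurements, together with their network

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a multivariate random-effects regression, the covariance matrix of the effects records which covariates are active and how they are linked. Linear null-beamformers require fewer active covariates than measurements. We show that the true limit is nearly quadratic, even when the links are unknown. Consider any network on $p$ covariates with $m$ non-zero entries and maximum degree $d$. On a Gaussian design, a linear program recovers it from the response covariance once the number of measurements exceeds a constant multiple of $\sqrt{m\log p}+d\log p$, and fails below a smaller multiple. On any design with a small independent random component, recovery is stable and simultaneous over all networks that meet the parameter-counting conditions up to logarithmic factors. We also obtain the optimal number of responses for selecting the covariates and their links.

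**MSC2020 subject classifications:** Primary 62H12, 62J07; secondary 60B20.

**Keywords and phrases:** Multivariate random-effects regression, covariate network, null-beamforming, covariance sketching.

## 1. Introduction

Studies of drug response and of brain activity seek both the covariates that drive a collection of responses and the network that connects them. Suppose that each of $J$ responses is measured $2n$ times and that
$$y_j=X\beta_j+\varepsilon_j,\qquad 1\le j\le J,$$
where $X$ is a $2n\times p$ design. The effects $\beta_j$ have mean $\mu$ and covariance $\Sigma=(\sigma_{kl})$. The errors are uncorrelated with the effects and have covariance $\Lambda$. Then
$$\Omega=\operatorname{cov}(y_j\mid X)=X\Sigma X^\top+\Lambda .$$
We call $G_0=\{(k,l):\sigma_{kl}\ne0\}$ the covariate network. Its diagonal lists the $p_0$ active covariates. Let $m=|G_0|$, and let $d$ be the largest number of non-zero entries in a row of $\Sigma$.

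Zhang and Oftadeh [18] select the active covariates by forward null-beamforming, fit their effects by least squares, and build a network from the fitted effects. Both steps need fewer active covariates than measurements. For a dense $\Omega$, their theory also requires $J\gg n^4\log n$. In their application, 37 genes were selected from 42 measurements, close to the ceiling of the method. Since $\Omega$ has of order $n^2$ entries, one may ask whether this ceiling belongs to the problem or only to the method.

Earlier work answers parts of this question. First, if the effects are known to be uncorrelated, nearly $n^2$ covariates can be selected [7, 12], but then there is no network. Secondly, the restricted isometry constants of $X\otimes X$ are no better than those of $X$ [9], and hierarchical refinements [13] still need more measurements than active covariates. Finally, the closest result is that of Dasarathy, Shah, Bhaskar and Nowak [4]. They recover a fixed matrix of degree $d$ from $O(\sqrt{dp}\log p)$ measurements. Their design is a specially drawn sparse binary matrix, and their proof relies on its expansion, so it does not apply to the dense designs of regression.

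This paper makes three contributions. The first is the threshold $n\asymp\sqrt{m\log p}+d\log p$ for $\ell_1$ recovery on Gaussian designs, with a converse for each individual network. When $m=dp$, its leading term improves on [4] by a factor $\sqrt{\log p}$. The second is a stable guarantee that holds for all networks at once and allows correlated or discrete designs. The third is exact selection of the covariates and their links from order $(1+p_0/n)^2\log p$ responses, for effects of constant strength. The matrix $\Sigma$ may be singular, so perfectly coherent effects are included. Lower bounds for arbitrary procedures accompany these results.

Section 2 describes the procedures, Section 3 states the theory and Section 4 concludes. Appendix A lists the existing tools we use, and Appendix B contains the proofs.

Put $\ell=\log p$. We write $|v|$ for the Euclidean norm. For a matrix, $\|D\|$, $\|D\|_F$ and $\|D\|_1$ are the spectral, Frobenius and entrywise $\ell_1$ norms, and $s_1(D)\ge s_2(D)\ge\cdots$ are the singular values, padded with zeros. A pattern is a set $G\subseteq\{1,\dots,p\}^2$, and $D_G$ keeps the entries of $D$ in $G$. The matrix $E_{kl}$ has a single unit entry at $(k,l)$. Positive constants $c,C$ may change between lines and depend only on the constant $K$ below. We assume throughout that $C\ell^2\le n\le p$.

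## 2. Methodology

Split the measurements into two groups of $n$, with design blocks $X_1=(x_1,\dots,x_p)$ and $X_2=(z_1,\dots,z_p)$. If errors in different groups are uncorrelated, the off-diagonal block of $\Omega$ satisfies
$$R:=\Omega_{12}/n=\mathcal A(\Sigma),\qquad \mathcal A(\Theta):=X_1\Theta X_2^\top/n .$$

### 2.1. Quadratic null-beamformers

A linear filter has only $2n$ coefficients with which to place nulls. We instead apply an $n\times n$ filter $Y$ to $R$. Its output is
$$\langle Y,R\rangle=\sum_{k,l}\sigma_{kl}\,x_k^\top Yz_l/n .$$
Given a pattern $G$, let $Y_{kl}$ be the filter of least Frobenius norm with unit gain at $(k,l)\in G$ and zero gain on the rest of $G$. Its output is the least squares coefficient of $(k,l)$ in a fit restricted to $G$.

The pattern is unknown, so we select it by covariance matching. When $R$ is known, we solve the linear program
$$\min_{\Theta\in\mathbb R^{p\times p}}\|\Theta\|_1\quad\text{subject to}\quad\mathcal A(\Theta)=R. \tag{2.1}$$

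### 2.2. Estimation of the covariance of the effects

Let $\hat R$ be $1/n$ times the sample cross-covariance of the two groups, with divisor $J-1$. For a pattern $F$ of unpenalized entries, define
$$\hat\Theta(F)\in\arg\min_\Theta\ \tfrac12\|\hat R-\mathcal A(\Theta)\|_F^2+\lambda\|\Theta_{F^c}\|_1. \tag{2.2}$$
Our estimator of $\Sigma$ is $\hat\Theta(\emptyset)$.

### 2.3. Covariate network

Choose a threshold $\vartheta$ and a degree bound $\bar d$.

*Initialization:* Set $F=\emptyset$.

*Screening:* Compute $\hat\Theta(F)$, and let $F^+$ be the set of its entries exceeding $\vartheta$ in absolute value.

*Pruning:* Replace $F$ by a largest subset of $F^+$ with at most $\bar d$ elements in each row and column. This is a maximum flow problem.

Repeat screening and pruning $\lceil2\log_2p\rceil+1$ times and return $\hat G=F$. The procedure takes polynomial time.

## 3. Theory

We use the following conditions.

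(C0). The off-diagonal $n\times n$ block of $\Lambda$ is zero.

(C1). $X=M+\Xi$, where $M$ is a fixed matrix with columns of norm at most $K\sqrt n$. The entries of $\Xi$ are independent and centred, with variances at least 1 and sub-Gaussian norms at most $K$.

(C2). Given $X$, we have $y_j=X\mu+L\zeta_j$ with $LL^\top=\Omega$. The entries of $\zeta_1,\dots,\zeta_J$ are independent and centred, with variance 1 and sub-Gaussian norms at most $K$.

**Remark 3.1.** Some restriction on an unknown $\Lambda$ is necessary, since otherwise it could absorb $X\Sigma X^\top$. Condition (C0) leaves it arbitrary within each group. Condition (C1) asks for no incoherence of $M$. By conditioning on $M$, it covers Gaussian rows with any covariance $\Psi\succeq I$ of bounded diagonal, however large $\|\Psi\|$ is. Condition (C2) holds for independent Gaussian responses.

The first theorem locates the threshold for each network.

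**Theorem 3.1.** *Assume (C0), and let $X$ have independent $N(0,1)$ entries. Fix $\Sigma\neq0$ and put $n_*=\sqrt{m\ell}+d\ell$.*

*(i) If $n\ge Cn_*$, then with probability at least $1-p^{-1}$, $\Sigma$ is the unique solution of (2.1).*

*(ii) For each $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. If $n\le p^{1-\alpha}$ and $n\le c_\alpha n_*$, then with probability tending to one as $n\to\infty$, $\Sigma$ is not a solution of (2.1).*

We turn to general designs. For a pattern $G$, let $d(G)$ be the largest number of its elements in a row or column. Let $\rho(G)$ be the spectral norm of its indicator matrix, so that $\sqrt{d(G)}\le\rho(G)\le d(G)$. For a small constant $c_0$, consider two classes of patterns:
$$\text{(S1)}\quad |G|\le c_0n^2/\ell,\qquad \rho(G)^2\le c_0n/\ell^3;$$
$$\text{(S2)}\quad |G|\le c_0n^2/\ell^7,\qquad d(G)\le c_0n/\ell^5 .$$
The first admits more links. The second admits cliques of nearly $n$ covariates.

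**Theorem 3.2.** *Under (C1), there are constants $c_0>0$ and $C_1\ge1$ such that, with probability at least $1-Ce^{-cn}$, the columns of $X$ have norm at most $C\sqrt n$ and*
$$\|D_T\|_1\le C_1\sqrt{|T|}\,\|\mathcal A(D)\|_F+\tfrac18\|D_{G^c}\|_1\qquad\text{for all }D\in\mathbb R^{p\times p}, \tag{3.1}$$
*simultaneously in the following cases:*

*(i) $T=G$, and $G$ satisfies (S1);*

*(ii) $T$ and $G$ both satisfy (S2).*

*On this event and under (C0), for every $\Sigma$ and every $G$ satisfying (S1) or (S2), any solution $\hat\Sigma$ of (2.1) obeys $\|\hat\Sigma-\Sigma\|_1\le3\|\Sigma_{G^c}\|_1$.*

One design therefore serves all these networks, including networks that depend on the design. We next allow finitely many responses.

**Theorem 3.3.** *Assume (C0) and (C2), and fix $X$ in the event of Theorem 3.2. Let $J\ge\ell$ and*
$$\lambda\ge C\,\frac{\|\Omega\|}{n}\sqrt{\frac{\ell}{J}} .$$
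*With probability at least $1-p^{-1}$, we have:*

*(i) For every $G$ satisfying (S1) or (S2),*
$$\|\hat\Theta(\emptyset)-\Sigma\|_1\le C\big(|G|\lambda+\|\Sigma_{G^c}\|_1\big).$$

*(ii) Suppose that $G_0$ satisfies (S2), that $d\le\bar d\le c_0n/\ell^5$ and that $\vartheta=64C_1^2\lambda$. If $|\sigma_{kl}|\ge3\vartheta$ on $G_0$, then $\hat G=G_0$, and every entry of $\hat\Theta(\hat G)-\Sigma$ is at most $\lambda$ in absolute value.*

**Corollary 3.1.** *Assume (C0)–(C2) with $M=0$ and $\|\Lambda\|\le\sigma^2$. Fix $\Sigma$ with $\|\Sigma\|\le2$, whose network satisfies (S2) and whose non-zero entries are at least $t\in(0,2]$ in absolute value. Take $\lambda=t/(192C_1^2)$, with $\vartheta$ and $\bar d$ as above. If*
$$J\ge\frac{C}{t^2}\Big(1+\frac{p_0+\sigma^2}{n}\Big)^2\log p, \tag{3.2}$$
*then $P(\hat G=G_0)\ge1-p^{-1}-Ce^{-cn}$.*

For example, let $t$ and $\sigma$ be constants and let $p$ be polynomial in $n$. Then $n^{5/4}$ active covariates and their bounded-degree network are recovered from $O(\sqrt n\log p)$ responses. The active covariates outnumber both the measurements and the responses.

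The last theorem applies to all procedures, including those that know $\Lambda$ and use all of the data.

**Theorem 3.4.** *Let $X$ be any $2n\times p$ matrix.*

*(i) Let $G$ be a symmetric pattern that contains $(k,k)$ whenever it meets row $k$. If $|G|>2n(2n+1)$ or $d(G)>2n$, then two distinct covariance matrices with network $G$ give the same $\Omega$.*

*(ii) Let $2\le d\le p/4$ and $4\le m\le p(d-1)$. Suppose that a function $\hat\Sigma$ of $\Omega$ satisfies $\|\hat\Sigma-\Sigma\|_1\le K_0\|\Sigma_{G^c}\|_1$ for all $\Sigma\succeq0$ and all $G$ with $|G|\le m$ and $d(G)\le d$. Then*
$$n(2n+1)\log(4K_0+5)\ge\tfrac12\lfloor m/4\rfloor\log\frac{p^2}{16m}.$$

*(iii) Let the responses be Gaussian. Let $\nu$ be a set of $p_0\ge C$ columns, each of norm at most $K\sqrt n$, with $X_\nu X_\nu^\top+\Lambda\succeq n\gamma I$. Consider the matrices $\Sigma$ supported on $\nu\times\nu$ that have unit diagonal there and $q=\lfloor p_0/4\rfloor$ disjoint links of strength $\pm t$, where $t\le1/2$. If $J\le c\gamma^2t^{-2}\log p_0$, then every procedure, for some such $\Sigma$, misclassifies more than $q/2$ links with probability at least $1/2$.*

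By (i), Condition (S2) is necessary up to logarithmic factors for each network. By (ii), the order $n^2/\log p$ in (S1) is optimal for stable recovery. In (iii), a Gaussian design with $p_0\ge8n$ and $\Lambda=\sigma^2I$ has $\gamma\asymp(p_0+\sigma^2)/n$ with high probability. Hence (3.2) is optimal up to a constant in this regime whenever $\log p_0\asymp\log p$.

## 4. Conclusion

The number of measurements is not a ceiling on the number of correlated covariates that can be selected. Up to logarithms, the only obstacles are more than $n^2$ links in total or more than $n$ links at one covariate. Passing beyond $p_0=n$ costs a factor $(p_0/n)^2$ in the number of responses, and this cost cannot be avoided.

Some gaps remain. Theorem 3.1 concerns a known response covariance. With finitely many responses, we reach the optimal number of measurements for estimation under (S1), whereas exact selection at the optimal $J$ is proved under (S2), with its extra logarithms. The constants have not been optimized, and we report no numerical experiments.

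## Appendix A: Existing approaches and tools

Sparse covariance matching is used in acoustic imaging, including for correlated sources [17]. Chen, Chi and Goldsmith [2] recover sparse covariances from independent quadratic measurements, which here means using only the diagonal of $\Omega$ and order $m\log p$ measurements. Chen, Wang and Yu [3] select random effects by moment matching, with the off-diagonal covariances left unpenalized.

Several ideas in our proofs are borrowed:

- Theorem 3.1 uses the golfing scheme of Gross [8], with unequal blocks as in [1] and a leave-one-out comparison in the spirit of [5].
- Theorem 3.2 uses Maurey's sampling method to pass from sparse to general arguments, as in [10, 11], and column sampling as in [14].
- The iteration in Section 2.3 adapts multi-stage convex relaxation [19].
- The volume argument for Theorem 3.4(ii) follows [6].

Two steps are specific to this problem. We refresh only one side of the design during golfing. We also sample at a separate rate for each singular value, after nulling selected columns.

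We use the following published inequalities.

**(T1)** [15]. Let a vector $\xi$ and an $a\times b$ matrix $\Xi$ have entries as in (C1). For fixed $Q$,
$$P\big(|\xi^\top Q\xi-\mathbb E\xi^\top Q\xi|>u\big)\le2e^{-c\min(u^2/\|Q\|_F^2,\ u/\|Q\|)},$$
$$P\big(\big||Q\xi|-(\mathbb E|Q\xi|^2)^{1/2}\big|>u\big)\le2e^{-cu^2/\|Q\|^2}.$$
Moreover, $\|\Xi Q\|\le C\{\|Q\|_F+(\sqrt a+u)\|Q\|\}$ with probability at least $1-2e^{-u^2}$.

**(T2)** [16]. Let $\bar S$ be the average of $N$ independent copies of a random matrix $S$ with dimensions at most $p$ and $\|S\|\le b$. If $\|\mathbb ESS^\top\|$ and $\|\mathbb ES^\top S\|$ are at most $v$, then
$$\mathbb E\|\bar S-\mathbb ES\|\le C\big(\sqrt{v\ell/N}+b\ell/N\big).$$
If instead $S\succeq0$ and $\mathbb ES=I_n$, then $P(\bar S\not\succeq I/2)\le ne^{-N/(8b)}$.

We also use Weyl's inequality $s_{i+j-1}(A+B)\le s_i(A)+s_j(B)$ and von Neumann's inequality $\langle A,B\rangle\le\sum_is_i(A)s_i(B)$.

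## Appendix B: Technical details and proofs

### B.1. The threshold for a given network

**Lemma B.1.** *Let $Z$ be a $b\times p$ standard Gaussian matrix with $b\ge\ell$, and let $B_l$ be the $l$th column of $Z^\top Z/b-I$. For fixed matrices $V_1,\dots,V_p$, with probability at least $1-p^{-20}$,*
$$\Big(\sum_l|V_lB_l|^2\Big)^{1/2}\le\frac C{\sqrt b}\Big\{\Big(\sum_l\|V_l\|_F^2\Big)^{1/2}+\sqrt\ell\max_l\|V_l\|_F\Big\}.$$

*Proof.* Let $Z'$ be an independent copy with columns $z_l'$. The matrices $Z_\pm=(Z\pm Z')/\sqrt2$ are independent, and
$$Z^\top Z-Z'^\top Z'=Z_+^\top Z_-+Z_-^\top Z_+ .$$
By Jensen's inequality, the $L^q$ norm of the left side of the lemma is at most $2/b$ times that of $(\sum_l|V_lZ^\top z_l'|^2)^{1/2}$. Given $Z$, (T1) bounds the latter by
$$\Big(\sum_l\|V_lZ^\top\|_F^2\Big)^{1/2}+C\sqrt q\max_l\|V_lZ^\top\|_F .$$
Take $q=20\ell$. For fixed $V$, the $L^q$ norm of $\|VZ^\top\|_F$ is at most $C\sqrt b\|V\|_F$. The maximum over $l$ costs a factor $p^{1/q}\le e$. Markov's inequality finishes the proof. □

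*Proof of Theorem 3.1(i).* Put $\kappa=d+m/n+\ell$. By hypothesis, $\kappa\ell/n$ is as small a constant as we wish. Let $\nu_l=\{k:(k,l)\in G_0\}$, and let $P_l$ project onto the span of $\{x_k:k\in\nu_l\}$.

With probability at least $1-e^{-cn}$, every $|x_k|$ and every singular value of each matrix $(x_k)_{k\in\nu_l}$ lies in $[\sqrt n/2,2\sqrt n]$. Also, by (T1) and the symmetry of $G_0$,
$$\Big\|\sum_lP_l\Big\|\le\frac4n\Big\|\sum_k|\nu_k|\,x_kx_k^\top\Big\|\le C\kappa. \tag{B.1}$$
Below we use at most $Cp^5$ further events, each of which fails with probability at most $p^{-20}$.

*Step 1: the filter.* Fix $W$ supported on $G_0$ with entries in $[-1,1]$. Let $t_*=\lceil10\ell\rceil$. Take disjoint row blocks $Z_0,\dots,Z_{t_*-1}$ of $X_2$, of sizes $b_0=b_1=\lfloor n/4\rfloor$ and $b_t=\lfloor n/(2t_*)\rfloor$ for $t\ge2$. Put $B^t=Z_t^\top Z_t/b_t-I$.

Let $u_l^0$ be the vector in the range of $P_l$ with $x_k^\top u_l^0=W_{kl}$ for $k\in\nu_l$. Define $U^t=(u_1^t,\dots,u_p^t)$ by
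$$u_l^{t+1}=-P_lU^tB_l^t .$$
Let $Y(W)$ have column blocks $U^tZ_t^\top/b_t$, padded with zeros. It is linear in $W$, and $Y(W)X_2=\sum_{t<t_*}U^t(I+B^t)$. Therefore
$$x_k^\top Y(W)z_l=x_k^\top u_l^0+\sum_{t<t_*}x_k^\top(I-P_l)U^tB_l^t-x_k^\top u_l^{t_*}. \tag{B.2}$$

*Step 2: contraction.* Put $a_0=2\sqrt\kappa$, $a_1=a_0/(2\sqrt\ell)$ and $a_t=a_02^{-t}/\ell$ for $t\ge2$. The ratios $\theta_t=a_{t+1}/a_t$ satisfy $C\sqrt{\kappa/b_t}\le\theta_t$.

We have $|u_l^0|^2\le4|\nu_l|/n$. Hence $\|U^0\|_F\le a_0$ and $U^0U^{0\top}\preceq(4d/n)\sum_lP_l$. Lemma B.1 with $V_l=P_lU^t$, together with (B.1), gives $\|U^{t+1}\|_F\le\theta_t\|U^t\|_F$. Thus
$$\|U^t\|_F\le a_t,\qquad\sqrt\ell\,\|U^0\|\le Ca_0 . \tag{B.3}$$
The last term of (B.2) is at most $2\sqrt n\,a_{t_*}\le p^{-4}$ in absolute value. So on $G_0$, the expression (B.2) is within $p^{-4}$ of $W_{kl}$.

*Step 3: leaving out one covariate.* Fix $k$. Mark with a tilde the objects built after deleting row $k$ of $G_0$. They are independent of $x_k$. Since $\tilde P_l\preceq P_l$, they also satisfy (B.3). By (T1), for all $l$ and $t$,
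$$|x_k^\top\tilde u_l^0|\le C\sqrt{d\ell/n},\qquad |\tilde U^{t\top}(I-\tilde P_l)x_k|\le\|\tilde U^t\|_F+C\sqrt\ell\,\|\tilde U^t\| . \tag{B.4}$$
The last expression is at most $Ca_0$ for $t=0$, and at most $C\sqrt\ell\,a_t$ for every $t$.

If $k\notin\nu_l$, then $\tilde P_l=P_l$ and $\tilde u_l^0=u_l^0$. Otherwise put $v=(I-\tilde P_l)x_k$, so that $|v|\ge\sqrt n/2$. In this case
$$P_l-\tilde P_l=vv^\top/|v|^2,\qquad u_l^0-\tilde u_l^0=(W_{kl}-x_k^\top\tilde u_l^0)\,v/|v|^2 .$$
Let $\Delta^t=U^t-\tilde U^t$. Then $\|\Delta^0\|_F\le4\sqrt{d/n}$, and the $l$th column of $\Delta^{t+1}$ is
$$-P_l\Delta^tB_l^t-(P_l-\tilde P_l)\tilde U^tB_l^t .$$
At most $d$ of the matrices $(P_l-\tilde P_l)\tilde U^t$ are non-zero. By (B.4), each has Frobenius norm at most $C\sqrt{\ell/n}\,a_t$. Applying Lemma B.1 to both terms gives
$$\|\Delta^{t+1}\|_F\le\theta_t\big(\|\Delta^t\|_F+C\sqrt{\ell/n}\,a_t\big).$$
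Hence $\sqrt n\|\Delta^t\|_F\le C(1+t\sqrt\ell)a_t$. Combining this with (B.4), for $(k,l)\notin G_0$,
$$|U^{t\top}(I-P_l)x_k|\le C(1+t\sqrt\ell)a_t .$$
Lemma B.1 now bounds the $t$th summand of (B.2) by
$$C\sqrt{\ell/b_t}\,(1+t\sqrt\ell)a_t\le C(1+t)2^{-t}\sqrt{\kappa\ell/n}.$$
So (B.2) is at most $1/4$ in absolute value off $G_0$.

*Step 4: exact gains.* Apply Steps 1–3 to $W=\operatorname{sign}(\Sigma)$ and to each $E_{kl}$ with $(k,l)\in G_0$. The map $\mathcal T(W)=(X_1^\top Y(W)X_2)_{G_0}$ is then within $p^{-2}$ of the identity in the $\ell_1$ operator norm. It is therefore invertible, and by duality $\mathcal A$ is injective on matrices supported on $G_0$.

For $W=\operatorname{sign}(\Sigma)$, put $W'=\mathcal T^{-1}(W-\mathcal TW)$, so that $\|W'\|_1\le2p^{-2}$. The matrix $X_1^\top Y(W+W')X_2$ equals $W$ on $G_0$ and is bounded by $1/2$ elsewhere. It is orthogonal to every $D$ with $\mathcal A(D)=0$. For such $D$,
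$$\|\Sigma+D\|_1\ge\|\Sigma\|_1+\langle W,D\rangle+\|D_{G_0^c}\|_1\ge\|\Sigma\|_1+\tfrac12\|D_{G_0^c}\|_1 .$$
Injectivity gives uniqueness. □

*Proof of Theorem 3.1(ii).* For a fixed unit vector $v$,
$$P\big(\max_l|z_l^\top v|\le\sqrt{\alpha\ell}\big)\le\exp\big(-cnp^{\alpha/2}/\sqrt\ell\big).$$
Take a union bound over an $n^{-1/2}$-net of the sphere and use $\max_l|z_l|\le2\sqrt n$. With probability tending to one, $\max_l|z_l^\top v|\ge\frac12\sqrt{\alpha\ell}\,|v|$ for all $v$.

Let $W=\operatorname{sign}(\Sigma)$, and let $w^\top$ be a row of $W$, say the $k_0$th, with $d$ non-zero entries. With probability tending to one, we also have
$$X_1X_1^\top\succeq(p/2)I,\qquad\|X_1WX_2^\top\|_F\le4n\sqrt m,\qquad|X_2w|\le2\sqrt{nd}.$$
If $\Sigma$ solves (2.1), duality provides $Y$ with $x_k^\top Yz_l=W_{kl}$ on $G_0$ and $|x_k^\top Yz_l|\le1$ everywhere. Then $|Y^\top x_k|\le2/\sqrt{\alpha\ell}$ for all $k$. Averaging the squares over $k$ gives $\|Y\|_F\le3/\sqrt{\alpha\ell}$. Consequently
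$$m=\langle X_1WX_2^\top,Y\rangle\le12n\sqrt{m/(\alpha\ell)},\qquad d=x_{k_0}^\top YX_2w\le4\sqrt{nd/(\alpha\ell)} .$$
These two bounds imply $n>c_\alpha n_*$. □

### B.2. Uniform recovery on general designs

Let $\tau(V)=(\sum_{i\ge n}s_i(V)^2)^{1/2}$, the Frobenius distance from $V$ to the matrices of rank below $n$. Put $\bar s_r=s_r$ for $r<n$ and $\bar s_n=\max(s_n,\tau/\sqrt n)$. Write $M_i$ and $\Xi_i$ for the blocks of $M$ and $\Xi$.

**Lemma B.2.** *There is a constant $\epsilon\in(0,1)$ such that the following holds. Fix a matrix $V$, an orthogonal projection $\Pi$ of rank at least $n/2$, and $1\le r\le n$. With probability at least $1-2e^{-cnr}$,*
$$s_{\lceil\epsilon r\rceil}(\Pi X_1V)\ge\tfrac15\sqrt n\,\bar s_r(V).$$

*Proof.* We may assume $s_r(V)>0$. Lower the first $r$ singular values of $V$ to $s_r(V)$ and, if $r<n$, delete the others. This multiplies $V$ on the right by a contraction and leaves its Frobenius norm at least $\sqrt r\,\bar s_r(V)$. After rescaling, $\|V\|_F^2=r$ and $\|V\|\le1$. It suffices to prove $s_j(\Pi X_1V)>\sqrt n/5$ for $j=\lceil\epsilon r\rceil$.

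Let $X_1'$ be an independent copy of $X_1$, and put $S=\Pi(X_1-X_1')V$. This matrix does not involve $M$, has rank at most $r$, and satisfies $\mathbb E\|S\|_F^2\ge nr$. By (T1), $\|S\|_F\ge\frac12\sqrt{nr}$ except with probability $2e^{-cnr}$.

Now let $Q$ be a fixed $(2j-2)\times n$ contraction. Since $2j-2\le2\epsilon r$, we have $\mathbb E\|QS\|_F^2\le C\epsilon nr$. For small $\epsilon$, (T1) gives $\|QS\|_F\le\frac18\sqrt{nr}$ except with probability $2e^{-cnr}$, where $c$ does not depend on $\epsilon$.

These contractions have a $\frac12$-net in spectral norm of size at most $5^{2\epsilon nr}$. For small $\epsilon$, a union bound therefore gives $\sum_{i\le2j-2}s_i(S)^2\le nr/16$. It follows that, except with probability $4e^{-cnr}$,
$$r\,s_{2j-1}(S)^2\ge3nr/16,\qquad\text{and so}\qquad s_{2j-1}(S)>\tfrac25\sqrt n .$$
By Weyl's inequality, this is impossible if the desired bound fails for both $X_1$ and $X_1'$. Those two failures are independent and equally likely. □

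Let $h_0=\lfloor c_1n/\ell\rfloor$ and $N_r=\lfloor c_1nr/\ell\rfloor$, with $c_1$ a small constant. For index sets $H$ and $H'$, let $\Pi_i$ project onto the orthogonal complement of the columns of $X_i$ in $H$ and the columns of $M_i$ in $H'$. Write $D^H$ for $D$ with the rows and columns in $H$ set to zero. Then
$$\Pi_1\mathcal A(D)\Pi_2=\Pi_1\mathcal A(D^H)\Pi_2 . \tag{B.5}$$

**Lemma B.3.** *After decreasing $\epsilon$, the following hold with probability at least $1-Ce^{-cn}$.*

*(i) For all $r\le n$, all $H,H'$ of size at most $h_0$, and every integer matrix $A$ with at most $N_r$ non-zero entries, each bounded by $p^5$,*
$$\bar s_r(A^H)\le25\,s_{\lceil\epsilon r\rceil}(\Pi_1\mathcal A(A)\Pi_2).$$

*(ii) For $i=1,2$ and all $v\in[0,\infty)^p$,*
$$\|\Xi_i\operatorname{diag}(v)\Xi_i^\top\|\le C\Big(n\max_kv_k+\ell\sum_kv_k\Big).$$

*Proof.* For (i), fix $r,H,H',A$ and condition on the columns in $H$. This fixes both projections. Apply Lemma B.2 to the remaining columns of $X_1$, with $V=A^H$. Given $X_1$, apply it to the remaining columns of $X_2$, with $V=(\Pi_1X_1A^H)^\top$ and index $\lceil\epsilon r\rceil$. This proves the inequality, with $\epsilon^2$ in place of $\epsilon$, except with probability $4e^{-cnr}$. There are at most $e^{C(h_0+N_r)\ell}\le e^{Cc_1nr}$ choices of $(H,H',A)$. Take $c_1$ small and sum over $r$.

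For (ii), (T1) and a union bound show that every column submatrix of $\Xi_i$, indexed by a set $\nu$, has squared norm at most $C(n+|\nu|\ell)$. Integrate this bound over the level sets $\nu=\{k:v_k>u\}$. □

We work on this event from now on. By (ii), all columns of $X$ have norm at most $C\sqrt n$, so $\|\mathcal A(E_{kl})\|_F\le C$.

*Proof of Theorem 3.2(i).* Let $\|D\|_1=1$ and fix $r\le n$. Draw $N_r$ independent entries with probabilities $|D_{kl}|$, and let $\tilde D$ be the average of the corresponding matrices $\operatorname{sign}(D_{kl})E_{kl}$. The error $\Delta=\tilde D-D$ has mean zero, so some realization satisfies
$$\|\Delta\|_F^2+\|\mathcal A(\Delta)\|_F^2\le C/N_r\le C\ell/(nr).$$
Apply Lemma B.3(i) to $N_r\tilde D$ with $H=H'=\emptyset$. Weyl's inequality and the bound $s_i(\cdot)\le\|\cdot\|_F/\sqrt i$ give
$$s_{2r-1}(D)\le25\,s_{\lceil\epsilon r\rceil}(\mathcal A(\tilde D))+s_r(\Delta)\le25\,s_{\lceil\epsilon r/2\rceil}(\mathcal A(D))+\frac Cr\sqrt{\frac\ell n}.$$
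For $r=n$, the same lemma gives
$$\tau(D)\le\sqrt n\,\bar s_n(\tilde D)+\|\Delta\|_F\le C\|\mathcal A(D)\|_F+C\sqrt\ell/n .$$

Let $W=\operatorname{sign}(D_G)$, so that $\|W\|_F\le\sqrt{|G|}$ and $\|W\|\le\rho(G)$. By the inequalities of von Neumann and Cauchy–Schwarz,
$$\begin{aligned}\|D_G\|_1&\le\sum_{i<n}s_i(W)s_i(D)+\|W\|_F\,\tau(D)\\&\le C\sqrt{|G|}\,\|\mathcal A(D)\|_F+C\Big(\rho(G)\sqrt{\ell^3/n}+\frac{\sqrt{|G|\ell}}n\Big)\|D\|_1 .\end{aligned}$$
Here each singular value of $\mathcal A(D)$ occurs at most $C$ times, and $\sum_{i<n}1/i\le C\ell$. Under (S1), the coefficient of $\|D\|_1$ is at most $1/9$. Rearranging gives (3.1). □

*Proof of Theorem 3.2(ii).* Let $\eta$ be a small constant, on which $C$ will not depend. Put $d_0=\eta n/\ell^5$ and $m_0=\eta^2n^2/\ell^7$, and take $c_0\le\eta^2$. We may assume that $T$ is non-empty, so that $d_0\ge1$.

Put $\omega=\|D_{G^c}\|_1$. For $1\le h\le m_0/d_0$, let $H_h$ contain the indices whose row or column in $D_{G^c}$ has $\ell_1$ norm above $\omega/h$. These sets increase with $h$, with $H_1=\emptyset$ and $|H_h|\le2h\le h_0$. We claim that
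$$\|D^{H_h}\|_F\le C\|\mathcal A(D)\|_F+\frac{C\sqrt\eta}{\ell}\,\frac{\omega}{\sqrt{d_0h}} . \tag{B.6}$$

*Step 1: sampling.* Put $H=H_h$ and $D'=D^H$, which we may assume is non-zero. Scale $D$ so that $\max(\|D'_G\|_F,\ \omega/\sqrt{d_0h})=1$. Define integer weights
$$w_{kl}=\big\lceil3\min(1/|D'_{kl}|,\sqrt{m_0})\big\rceil\ \text{ on }G,\qquad w_{kl}=\big\lceil3\sqrt{d_0h}\big\rceil\ \text{ off }G.$$
All weights are at most $4\sqrt{m_0}$. The numbers $|D'_{kl}|/w_{kl}$ sum to at most $2/3$ on $G$ and at most $1/3$ off $G$. Let $S$ equal $\operatorname{sign}(D'_{kl})w_{kl}E_{kl}$ with these probabilities, and zero otherwise. Then $\mathbb ES=D'$.

The second moments $v_{kl}=|D'_{kl}|w_{kl}$ are at most $4$ on $G$ and at most $4\sqrt{d_0h}\,|D'_{kl}|$ off $G$. Hence their row sums $v_{k\cdot}$ and their column sums are at most $8d_0$, and their total is at most $8m_0$.

*Step 2: nulling the fixed part of the design.* Let $a_k$ be the columns of $M_1$. Draw $k$ with probability proportional to $v_{k\cdot}$, and put $\Gamma=\mathbb Ea_ka_k^\top$ and $\gamma=C\ell^2$. The matrix
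$$(\Gamma+\gamma I)^{-1/2}(a_ka_k^\top+\gamma I)(\Gamma+\gamma I)^{-1/2}$$
has mean $I$ and norm at most $1+K^2n/\gamma$. By (T2), some sample of $\lfloor h_0/2\rfloor$ indices has an average $\succeq I/2$. Every unit vector $u$ orthogonal to the sampled columns then satisfies $u^\top\Gamma u\le\gamma$.

Do the same for $M_2$ with the column sums, and let $H'$ be the union of the two samples. Together with Lemma B.3(ii), this gives
$$\Big\|\sum_kv_{k\cdot}\,\Pi_1x_kx_k^\top\Pi_1\Big\|\le C(nd_0+\ell^2m_0)\le Cnd_0,$$
and likewise for the second group. Therefore both $S$ and $\Pi_1\mathcal A(S)\Pi_2$ satisfy (T2) with $b=C\sqrt{m_0}$ and $v=Cd_0$.

*Step 3: singular values.* Let $\tilde D$ be the average of $N_r$ copies of $S$, and put $\Delta=\tilde D-D'$. For $r<n$, some realization satisfies
$$\|\Delta\|+\|\Pi_1\mathcal A(\Delta)\Pi_2\|\le C\Big(\sqrt{\frac{d_0\ell^2}{nr}}+\frac{\sqrt{m_0}\,\ell^2}{nr}\Big)\le C\sqrt{\frac\eta{\ell^3r}} .$$
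Lemma B.3(i) applies to $N_r\tilde D$. With (B.5), it gives
$$s_r(D')\le25\,s_{\lceil\epsilon r\rceil}(\mathcal A(D))+C\sqrt{\eta/(\ell^3r)} .$$
For $r=n$, choose instead a realization with $\|\Delta\|_F^2+\|\mathcal A(\Delta)\|_F^2\le Cm_0/N_n$. The same lemma yields $\tau(D')\le C\|\mathcal A(D)\|_F+C\eta/\ell^3$.

Summing squares and undoing the scaling, we obtain
$$\|D'\|_F\le C\|\mathcal A(D)\|_F+C\sqrt\eta\,\ell^{-1}\max\big(\|D'\|_F,\ \omega/\sqrt{d_0h}\big).$$
For small $\eta$, this proves (B.6).

*Step 4: summation.* Let $h_*$ be the largest power of two not exceeding $\max(1,|T|/d_0)$. For each power of two $h<h_*$, let $T_h$ contain the pairs in $T$ with an index in $H_{2h}$ and no index in $H_h$. Let $T_{h_*}$ contain the pairs with no index in $H_{h_*}$.

These sets partition $T$, and there are at most $C\ell$ of them. They satisfy $|T_h|\le8d_0h$ and $\sum_h\sqrt{|T_h|}\le C\sqrt{|T|}$. By (B.6),
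$$\|D_T\|_1\le\sum_h\sqrt{|T_h|}\,\|D^{H_h}\|_F\le C\sqrt{|T|}\,\|\mathcal A(D)\|_F+C\sqrt\eta\,\omega .$$
Taking $\eta$ small proves (3.1).

For the final assertion of the theorem, put $D=\hat\Sigma-\Sigma$. Optimality gives $\|D_{G^c}\|_1\le\|D_G\|_1+2\|\Sigma_{G^c}\|_1$, while (3.1) gives $\|D_G\|_1\le\|D_{G^c}\|_1/8$. Hence $\|D\|_1\le\frac{18}7\|\Sigma_{G^c}\|_1$. □

### B.3. Estimated covariance

*Proof of Theorem 3.3.* For fixed $Y$, the variable $n\langle Y,\hat R\rangle$ is a quadratic form in $(\zeta_1,\dots,\zeta_J)$ with mean $n\langle Y,R\rangle$. Its matrix has Frobenius norm at most $\|\Omega\|\|Y\|_F/\sqrt{J-1}$ and spectral norm at most $\|\Omega\|\|Y\|_F/(J-1)$. By (T1), for any fixed list of at most $3p^2$ filters with $\|Y\|_F\le C$, all of them satisfy
$$|\langle Y,\hat R-R\rangle|\le\lambda/2 \tag{B.7}$$
with probability at least $1-p^{-1}$.

For (i), include the filters $\mathcal A(E_{kl})$ in the list. Put $D=\hat\Theta(\emptyset)-\Sigma$, $a=\|\mathcal A(D)\|_F$ and $\omega=\|D_{G^c}\|_1$. Comparing objective values in (2.2) gives
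$$\tfrac12a^2+\tfrac12\lambda\omega\le\tfrac32\lambda\|D_G\|_1+2\lambda\|\Sigma_{G^c}\|_1 .$$
Substituting (3.1) yields $a^2/\lambda+\omega\le C(|G|\lambda+\|\Sigma_{G^c}\|_1)$. A second use of (3.1), with $2\sqrt{|G|}\,a\le|G|\lambda+a^2/\lambda$, bounds $\|D_G\|_1$.

For (ii), put $G=G_0$. By (3.1) with $T=\{(k,l)\}$, the null-beamformers $Y_{kl}$ of Section 2.1 exist and have Frobenius norm at most $C_1$. Add them to the list. Add also the components of all $\mathcal A(E_{kl})$ orthogonal to the span of $\{\mathcal A(E_{kl}):(k,l)\in G\}$.

Let $\Theta^o$ be the least squares fit to $\hat R$ on $G$. By (B.7), it is within $\lambda/2$ of $\Sigma$ in every entry. The inner product of its residual with $\mathcal A(E_{kl})$ is zero on $G$ and at most $\lambda/2$ in absolute value elsewhere.

Suppose that the current pattern has $d(F)\le\bar d$ and $f=|F\triangle G|\le m$, as holds initially. Put $D=\hat\Theta(F)-\Theta^o$, with $a$ and $\omega$ defined as before. Compare objective values, and apply (3.1) to $T=G\setminus F$ and to $T=F\setminus G$. This gives
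$$\tfrac12a^2+\tfrac12\lambda\omega\le\lambda\|D_{F\triangle G}\|_1\le2C_1\lambda\sqrt f\,a+\tfrac14\lambda\omega .$$
Thus $a\le4C_1\lambda\sqrt f$ and $\omega\le8C_1^2\lambda f$. In particular, $|F^+\setminus G|\le\omega/\vartheta\le f/8$.

On $T=G\setminus F^+$ we have $|D_{kl}|\ge\vartheta$. So (3.1) gives $64|T|\le4\sqrt{|T|f}+f$, which forces $|T|\le f/8$.

The set $F^+\cap G$ meets the degree bound, so pruning removes at most $|F^+\setminus G|$ pairs. The new pattern therefore differs from $G$ in at most $f/2$ pairs. After the stated number of iterations, $f=0$. Then $a=\omega=0$, and (3.1) gives $\hat\Theta(\hat G)=\Theta^o$. □

*Proof of Corollary 3.1.* By (T1), $\|\Omega\|\le C(n+p_0)+\sigma^2$ except with probability $2e^{-n}$. Condition (3.2) then makes the stated $\lambda$ admissible in Theorem 3.3(ii), and $3\vartheta=t$. □

### B.4. Lower bounds

*Proof of Theorem 3.4.* For (i), take a matrix with network $G$ that is positive definite on its active covariates. It suffices to perturb it by a small non-zero symmetric $D$, supported on $G$, with $XDX^\top=0$. In the first case, such a $D$ exists by counting dimensions. In the second, let row $k$ of $G$ have more than $2n$ elements, and choose $v\ne0$ supported on them with $Xv=0$. Take $D=e_kv^\top+ve_k^\top$, where $e_k$ is the $k$th coordinate vector.

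For (ii), put $q=\lfloor m/4\rfloor$. Generate a graph $\mathcal E$ with $q$ edges by repeatedly joining a uniformly chosen unjoined pair of vertices whose degrees are below $d-1$. At least $p/2$ vertices are always eligible, so each step has at least $p^2/16$ choices. For any fixed set of $f$ pairs,
$$P(\text{at least }q/2\text{ edges of }\mathcal E\text{ lie in the set})\le(64f/p^2)^{q/2}. \tag{B.8}$$
Hence a maximal family of such graphs, any two of which share fewer than $q/2$ edges, has at least $(p^2/(16m))^{q/2}$ members.

Let $\mathcal P=\{\Sigma\succeq0:\|\Sigma\|_1\le1\}$. To each member of the family attach
$$\Sigma_{\mathcal E}=\frac1{4q}\sum_{\{k,l\}\in\mathcal E}(e_k+e_l)(e_k+e_l)^\top\in\mathcal P .$$
These matrices have admissible networks and are more than $1/2$ apart in $\ell_1$ norm. Put $\delta=1/(4K_0+4)$. For $\Sigma\in\Sigma_{\mathcal E}+\delta\mathcal P$, the estimate lies within $1/4$ of $\Sigma_{\mathcal E}$. The images of these sets under $\Sigma\mapsto X\Sigma X^\top$ are therefore disjoint.

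All these images lie in the image of $(1+\delta)\mathcal P$, a convex set of dimension at most $n(2n+1)$. Comparing volumes shows that the family has at most $(1+1/\delta)^{n(2n+1)}$ members, which proves (ii).

For (iii), generate a matching on $\nu$ by the same process with $d=2$, and give its links independent random signs. Put $\Omega_0=X_\nu X_\nu^\top+\Lambda$, so that $\Omega\succeq\Omega_0/2$. Since $u-\log(1+u)\le u^2$ for $u\ge-1/2$, the mutual information between $\Sigma$ and the data is at most
$$\frac{J}{2n^2\gamma^2}\,\mathbb E\|\Omega-\Omega_0\|_F^2\le CJt^2q/\gamma^2 .$$
The random signs remove the cross terms in this expectation.

An estimate with at most $q/2$ errors has at most $2q$ links and contains half of the true ones. By (B.8), with $p_0$ in place of $p$, an estimate independent of the matching achieves this with probability at most $(32/p_0)^{q/2}$. Fano's inequality therefore bounds the success probability of any procedure by
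$$\frac{CJt^2q/\gamma^2+\log2}{(q/2)\log(p_0/32)},$$
which is at most $1/2$ under the stated conditions. □

## References

[1] Candès, E. J. and Plan, Y. (2011). A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inform. Theory*, **57**, 7235–7254.

[2] Chen, Y., Chi, Y., and Goldsmith, A. J. (2015). Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inform. Theory*, **61**, 4034–4059.

[3] Chen, Y., Wang, Y., and Yu, G. (2026). Moment-based selection of multiresponse linear mixed-effects models. arXiv:2607.01971.

[4] Dasarathy, G., Shah, P., Bhaskar, B. N., and Nowak, R. D. (2015). Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Trans. Inform. Theory*, **61**, 1373–1388.

[5] Ding, L. and Chen, Y. (2020). Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inform. Theory*, **66**, 7274–7301.

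[6] Do Ba, K., Indyk, P., Price, E., and Woodruff, D. P. (2010). Lower bounds for sparse recovery. *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 1190–1197.

[7] Fengler, A., Haghighatshoar, S., Jung, P., and Caire, G. (2021). Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. *IEEE Trans. Inform. Theory*, **67**, 2925–2951.

[8] Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, **57**, 1548–1566.

[9] Jokar, S. and Mehrmann, V. (2009). Sparse solutions to underdetermined Kronecker product systems. *Linear Algebra Appl.*, **431**, 2437–2447.

[10] Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.*, **19**, 881–904.

[11] Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

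[12] Pal, P. and Vaidyanathan, P. P. (2015). Pushing the limits of sparse support recovery using correlation information. *IEEE Trans. Signal Process.*, **63**, 711–726.

[13] Roth, I., Flinth, A., Kueng, R., Eisert, J., and Wunder, G. (2018). Hierarchical restricted isometry property for Kronecker product measurements. *Proc. 56th Allerton Conference on Communication, Control, and Computing*.

[14] Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, **54**, article 21.

[15] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, **18**, no. 82.

[16] Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, **8**, 1–230.

[17] Yardibi, T., Li, J., Stoica, P., and Cattafesta, L. N. (2008). Sparsity constrained deconvolution approaches for acoustic source mapping. *J. Acoust. Soc. Am.*, **123**, 2631–2642.

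[18] Zhang, J. and Oftadeh, E. (2021). Multivariate variable selection by means of null-beamforming. *Electron. J. Stat.*, **15**, 3428–3477.

[19] Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli*, **19**, 2277–2293.
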